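# Nearly Tight Bounds for Releasing the Copula of a Growing Dataset under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Copula-based synthesizers such as DPCopula release the margins of a dataset and its dependence separately. Dependence is a function of ranks, so its privacy cost need not grow with the attribute domains. We determine this cost when the whole empirical copula must be released after each of $T$ arrivals. We assume event-level $\epsilon$-differential privacy with $\epsilon\le1$, a fixed number $m\ge2$ of attributes, and a worst-case stream fixed in advance. For real-valued attributes and $\epsilon T$ above a constant, the optimal $L^p$ error in counts is $\epsilon^{-1}(\epsilon T)^{(1-1/p)/2}$, up to factors polylogarithmic in $T$, for every $1\le p\le\infty$. At constant $\epsilon$, the average error is therefore polylogarithmic, the root mean square error is about $T^{1/4}$, and the maximum error is about $T^{1/2}$. One mechanism attains all these rates, along with the corresponding rates for finite domains and for the tails of the copula. It also maintains the normal-scores correlation at time $t$ with error $\mathrm{polylog}(T)/(\epsilon t)$.

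## 1. INTRODUCTION

A multivariate distribution is determined by its margins and its copula. Li, Xiong and Jiang [14] used this decomposition in DPCopula, a method for generating differentially private (DP) synthetic data. They fit a Gaussian copula by maximum likelihood or by Kendall's $\tau$, and they measure accuracy by the average error of random range-count queries. The noise they add to Kendall's $\tau$ does not depend on the attribute domains. In contrast, a margin on an infinite ordered domain cannot be released with any nontrivial worst-case accuracy [3].

Their paper proposes two extensions: other copulas, and datasets that evolve. We study both together. We assume no model for the dependence, and ask for the empirical copula after every arrival. There are two obstacles.

1) Ranks are unstable. Changing one record can change the rank of every other record, so a DP algorithm need not remain DP when it is run on ranks.

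2) Old records must be compared with new ones indefinitely. Enough comparisons amount to a binary search for the values of the old records.

**Our contributions.** Fix the number $m\ge2$ of attributes, and let $\epsilon\le1$. Each attribute has $N\le\infty$ values, and the stream has length $T$ and is fixed in advance. A tilde hides factors $(\log T)^{O(m)}$ and constants depending on $m$, but nothing that depends on $N$.

1) We determine the optimal $L^p$ error of the copula counts over the lowest $R\le T$ ranks of each attribute. The case $R=T$ is the whole copula. The error is

$$\tilde\Theta\!\left(\kappa^{1-1/p}/\epsilon\right),\qquad \kappa=\min\{\sqrt{\epsilon R},\ \ln N\},\tag{1}$$

provided $\kappa\ge64$ (Corollary 5.1). One mechanism attains (1) for all $p$ and $R$. In particular, random range queries on ranks can be answered at all times with average error $\tilde O(1/\epsilon)$.

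2) We separate two standard estimators of a Gaussian copula correlation. The normal-scores correlation, which uses the same transformed ranks as DPCopula's likelihood, can be maintained with error $\tilde O(1/(\epsilon t))$ at time $t$. The count of records below both medians, which defines Blomqvist's $\beta$, has optimal error $\Theta(\sqrt{T/\epsilon})$ when $N=\infty$ and $\epsilon T\ge64^2$.

3) We show that a uniformly random monotone relabeling preserves pure DP for any subsequent algorithm whose budget is small enough. The budget grows by a factor $O(\log^2T)$. This gives maximum error $\tilde O(1/\epsilon)$ for a single release, and also for all $T$ releases if they may be postponed until the stream ends.

The polynomial lower bounds concern worst-case streams over exponentially large or infinite domains. We release the dependence only, and we do not optimize the logarithmic factors.

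## 2. RELATED WORK

**Private copulas.** DPCopula [14] and the method of Asghar et al. [1] fit a Gaussian copula to a static dataset. Wang, Feldman and Reiter [16] estimate its correlations from noisy counts relative to the medians. We know of no published pure DP release of the whole empirical copula whose error is polylogarithmic and independent of the domain, even for a static dataset.

**Range counting.** Tree and wavelet mechanisms [5, 8, 17] have error polynomial in $\log N$. Dwork et al. [9] reduce this dependence to linear for rectangle queries. Such mechanisms yield the copula by inverting the noisy margins, but they give nothing as $N\to\infty$. Bound (1) replaces $\log N$ by at most $(\log N)^{1-1/p}$, and removes it for $p=1$.

**Slicing sorted data.** Cutting sorted data at noisy ranks appears in [3, 6] under approximate DP. The closest work is by Imola et al. [11], who correlate the cuts using continual counting. Their pure DP guarantee needs gaps between the cuts that grow with both the number of slices and $\log N$. Our Theorem 4.1 needs neither dependence.

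**Continual release.** The model is due to [5, 8], and splitting a growing set into dyadic blocks goes back to [2]. Polynomial lower bounds for other statistics appear in [12], and online and offline release are separated in [7]. Bun, Steinke and Ullman [4] use binary search and packing to prove a pure DP lower bound for online threshold queries. Section 5 adapts their argument, with batches of records in the role of the queries. Most of our work goes into showing that the resulting bound is attained for every $p$.

## 3. PRELIMINARIES

A stream $D=(x_1,\dots,x_T)$, $T\ge2$, consists of records with $m$ attributes. Each attribute takes values in an ordered set of size $N\ge3$, and $N=\infty$ denotes the real line.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $h$ | $2\lceil\log_2T\rceil+2$ |
| $K_B$, $K_t$ | copula counts of a set $B$, and of the first $t$ records |
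| $\langle r\rangle$ | $\min\{r,t-r\}$, at time $t$ |
| $C$ | a sufficiently large constant |

"With high probability" (w.h.p.) means with probability at least $1-T^{-c}$, where $c$ can be any constant if the other constants are adjusted. We use only polynomially many such events, so they hold simultaneously.

### 3.1 Differential Privacy

DEFINITION 3.1 (CONTINUAL RELEASE [5, 8]). *A continual mechanism $\mathcal A$ produces its $t$-th output from $x_1,\dots,x_t$ and its own randomness. It is $\epsilon$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]$ for every set $S$ of output sequences and all streams $D,D'$ that differ in one position.*

We use basic composition, group privacy [10] and three standard mechanisms.

**(T1) Orthant counts [5, 8, 17].** Consider points in $[M]^d$, with $d$ fixed and $M$ polynomial in $T$. Adding Laplace noise to the counts of dyadic boxes gives an $\eta$-DP release of all counts $\#\{i:x_i\le a\}$. The maximum error is $\tilde O(1/\eta)$ w.h.p.

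**(T2) AboveThreshold [10, Theorem 3.23].** Add $\mathrm{Lap}(\beta)$ to a threshold and fresh $\mathrm{Lap}(2\beta)$ to each query. Stop when a noisy query reaches the noisy threshold. For queries of sensitivity $\Delta$, the stopping time is $(2\Delta/\beta)$-DP.

**(T3) Interior point [15].** The exponential mechanism with score $\min\{\#\{x\le y\},\#\{x\ge y\}\}$ is $\eta$-DP under insertion, deletion or replacement. Given at least $C(\ln M+h)/\eta$ points in an ordered set of size $M$, it returns a point between their minimum and maximum w.h.p.

### 3.2 The Empirical Copula

In attribute $j$ we order records by the *key* $(x_{ij},i)$, so ties are broken by arrival.

DEFINITION 3.2 (COPULA COUNTS). *For a set $B$ of records and $r\in\{0,\dots,|B|\}^m$, let $K_B(r)$ be the number of records whose rank within $B$ is at most $r_j$ in every attribute $j$.*

The empirical copula of $B$ at $r/|B|$ is $K_B(r)/|B|$. The function $K_B$ is 1-Lipschitz in each coordinate. A range query on ranks is a signed sum of $2^m$ of its values.

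DEFINITION 3.3 (ERROR). *At time $t$, let $\|\cdot\|_{p,R}$ be the $L^p$ norm under the uniform distribution on $[\min\{R,t\}]^m$. The $(p,R)$-error of a mechanism with outputs $\hat K_t$ is $\sup_D\max_t\mathbb E\|\hat K_t-K_t\|_{p,R}$.*

## 4. PRIVATE COPULA RELEASE

We first make ranks stable and use this for a single release. We then compare blocks of the stream with one another, and assemble the continual mechanism from these comparisons.

### 4.1 Random Slicing

Fix an integer $\lambda=Ch$.

> **Algorithm 1** Slice$(s)$
>
> **Input:** $n\le2T^2$ ordered records.
>
> **Output:** a label in $[G]$ for each record, where $G=\max\{1,\lfloor n/s\rfloor\}$. The labels are not published.
>
> 1. Put $g=\lambda G-1$. Draw a uniformly random nondecreasing sequence in $\{0,\dots,g\}^n$. Assign its entries to the records, in order, as *fine labels*.
> 2. Give a record with fine label $\ell$ the label $1+\lfloor\ell/\lambda\rfloor$. The records with label $u$ form the *slice* $U_u$.

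A record that lies where the fine labels jump has several possible fine labels, and this multiplicity can reveal its position. The next lemma shows that a jump at a given position remains unlikely after conditioning on any output of a DP algorithm.

LEMMA 4.1. *Let $n\le2T^2$ and $g/n\le\eta\le h^{-2}$. Let $\mu$ be a distribution on the integer sequences $0=\ell_0\le\dots\le\ell_n=g$. Suppose that $\mu(\ell)\le e^{\eta d}\mu(\ell')$ whenever $\ell$ and $\ell'$ differ in $d$ places. Then every jump $z_u=\ell_u-\ell_{u-1}$ satisfies $\mathbb E_\mu z_u\le3\eta h^2$.*

PROOF. For an interval $J\subseteq[n]$, put $Z_J=\sum_{v\in J}z_v$ and $y_J=Z_J/|J|$. Let $I\subseteq J$ be an interval with $|I|\ge|J|/2$.

Condition on the jumps outside $J$. This fixes $Z=Z_J$ and all but at most $|J|-1$ entries of $\ell$. The conditional law of $(z_v)_{v\in J}$ therefore has density at most $e^{\eta|J|}$ with respect to the uniform law on nonnegative integer vectors with sum $Z$.

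That uniform law describes $Z$ draws from a Pólya urn that starts with one ball of each of $|J|$ colors. The $i$-th increment of the Doob martingale of $Z_I$ lies in an interval of length $(|J|+Z)/(|J|+i)$. The squares of these lengths sum to at most $Z(1+y_J)$. Put $W=Z_I-|I|y_J$. Jensen's inequality and Hoeffding's lemma give, for every $\theta>0$,

$$\theta\,\mathbb E_\mu[W\mid\cdot\,]\le\ln\mathbb E_\mu[e^{\theta W}\mid\cdot\,]\le\eta|J|+\theta^2Z(1+y_J)/8 .$$

Optimizing over $\theta$ and dividing by $|I|$, we get

$$\mathbb E_\mu[y_I\mid\cdot\,]\le y_J+\sqrt{2\eta y_J(1+y_J)}\le y_J+\sqrt{2\eta}\,(\sqrt{y_J}+y_J).$$

Let $x=\sqrt{\mathbb E y_J}$ and $\gamma=\sqrt{\eta/2}$. Taking expectations gives $\mathbb Ey_I\le x^2+2\gamma x(1+x)\le(x+\gamma(1+x))^2$. Hence

$$1+\sqrt{\mathbb Ey_I}\le(1+\gamma)\bigl(1+\sqrt{\mathbb Ey_J}\bigr).$$

At most $h$ such steps lead from $[n]$, where $y_{[n]}=g/n\le\eta$, to $\{u\}$. Since $h\ge4$ and $h\sqrt\eta\le1$,

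$$1+\sqrt{\mathbb Ez_u}\le(1+\sqrt\eta)(1+\gamma)^h\le e^{h\sqrt\eta}\le1+(e-1)h\sqrt\eta .$$

The claim follows because $(e-1)^2<3$. □

THEOREM 4.1. *Let $0<\eta\le h^{-2}$ and $s\ge\lambda/\eta$.*

*(a) W.h.p. every slice has at most $2s$ records, and at least $s/2$ if $n\ge s$.*

*(b) Let $f\ge0$ be defined on all assignments of labels to records, and suppose that changing one label changes $f$ by a factor of at most $e^\eta$. Then moving one record in the order changes the expectation of $f$ under Slice$(s)$ by a factor of at most $e^{4\eta h^2}$.*

PROOF. Both claims are immediate if $G=1$. Otherwise $s\le n/G\le3s/2$ and $g/n\le\lambda/s\le\eta\le1/16$.

(a) Encode the sequence by $n$ stars and $g$ bars, so that the bars occupy a uniformly random subset of the positions. Put $q=g/(n+g)$. By Chernoff bounds for the hypergeometric law, w.h.p. every run of $\lfloor0.9\lambda/q\rfloor$ positions has fewer than $\lambda-1$ bars, and every run of $\lceil1.1\lambda/q\rceil$ positions has more. A slice with $n'$ records is a run of $n'+\lambda-1$ positions with exactly $\lambda-1$ bars. Since $\lambda+s\le\lambda/q\le1.6s$, we obtain $s/2\le n'\le2s$.

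(b) Regard $f$ as a function of the fine labels. If $f$ vanishes anywhere then it vanishes everywhere, so assume $f>0$. Let $\ell_1\le\dots\le\ell_{n-1}$ be the fine labels of the records that do not move. Let $f_0(\ell)$ be the minimum of $f$ over all $g+1$ fine labels of the moving record. The distribution $\mu\propto f_0$ satisfies the hypothesis of Lemma 4.1.

If the moving record has rank $u$, then exactly $1+z_u$ of its fine labels keep the sequence nondecreasing. Let $Q$ be the number of nondecreasing sequences of length $n$. Then

$$\sum_\ell f_0(\ell)\le Q\,\mathbb Ef\le e^\eta\sum_\ell f_0(\ell)(1+z_u)\le e^\eta(1+3\eta h^2)\sum_\ell f_0(\ell).$$

The two outer expressions do not depend on $u$, and their ratio is at most $e^{4\eta h^2}$. □

### 4.2 A Single Release

For later use, let each record also carry a private *tag* in $\{0,\dots,T+1\}$. Let $K(r,u)$ count the records with ranks at most $r$ and tag at most $u$.

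THEOREM 4.2. *Fix $m\ge1$, and let $n\le2T^2$ and $0<\epsilon\le1$. On any ordered domains, all counts $K(r,u)$ of $n$ records can be released under $\epsilon$-DP with maximum error $\tilde O(1/\epsilon)$ w.h.p.*

PROOF. Put $\eta=\epsilon/(5mh^2)$ and $s=\lceil\lambda/\eta\rceil$. Apply Slice$(s)$ independently to each attribute. Then run (T1) with budget $\eta$ on the vectors of labels and tags.

Change one record in $m+1$ steps. Changing its tag costs $\eta$. Moving it in one attribute costs $4\eta h^2$: apply Theorem 4.1(b) to the probability of an output event, viewed as a function of that attribute's labels. The total is at most $\epsilon$.

Let $E_0$ be the error of (T1). Given $r$, choose for each $j$ the label $a_j$ whose noisy marginal count is closest to $r_j$. Return the noisy count at $(a,u)$. The records with $j$-th label at most $a_j$ form an initial segment of the order, and its length is within $2s+2E_0$ of $r_j$. The error is thus at most $E_0+m(2s+2E_0)$. □

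This also solves the offline problem. Tag each record with its arrival time. For each $t$, invert the noisy margins of $K(\cdot,t)$ as in the proof. This recovers every $K_t$ with maximum error $\tilde O(1/\epsilon)$.

### 4.3 Comparing Old and New Blocks

A *block* is a dyadic interval of arrival times. The binary expansion of $t$ splits $[t]$ into a family $\mathcal B_t$ of at most $h$ blocks. We say that $A$ *precedes* $B$ if both belong to some $\mathcal B_t$ and $A$ is earlier. Each block has at most $h$ predecessors.

Fix one attribute. Write $(A,a)$ for the $a$-th smallest record of $A$. When $A$ precedes $B$, we want to estimate

$$c(a)=\#\{z\in B:z<(A,a)\}.$$

A block can precede many others, so its comparisons must be rationed. Suppose that only the lowest $R$ ranks matter. A slice of about $k/\epsilon$ records can afford about $k$ comparisons. We spend one only when a new block has about $R/k$ records below the slice. By the time its budget is exhausted, the top of the slice has left the lowest $R$ ranks.

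Put $\eta=\epsilon/(Cmh^6)$. Choose a power of two $w=\tilde O(1/\eta)$ that is large enough for the following:

- $w\ge C\lambda/\eta$;
- (T1), in one dimension and with budget $\eta$, has error at most $w/2$;
- Theorem 4.2, with one attribute and budget $\eta/k$, has error at most $kw/20$ for every $k\ge1$.

> **Algorithm 2** Track
>
> **Input:** a block $A$; the blocks $B_1,B_2,\dots$ of one fixed size that $A$ precedes; powers of two $R\le T$ and $k$, with $s:=kw\le\min\{R,|A|\}$.
>
> **Output:** when $B_i$ is complete, a list of *certificates* $(a_u,c_u)$.
>
> 1. Apply Slice$(s)$ to $A$. Release the cumulative sizes $H(u)=|U_1|+\dots+|U_u|$ by (T1) with budget $\eta$. Put $a_u=\hat H(u)+s$.
> 2. For each slice with $u\le2R/s$, run (T2) with threshold $3/8$ and $\beta=1/(Ch)$ on the queries
> $$q_u(B_i)=\max_y\ \min\left\{\frac{\#\{x\in U_u:x\ge y\}}{s},\ \frac{\#\{z\in B_i:z<y\}}{R/k}\right\}.$$
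> If it stops at $B_i$, call the slice *active* for $B_i$, and restart at $B_{i+1}$. After $4k$ stops, the slice is *retired* for all later blocks.
> 3. For each $B_i$, form a dataset of size $|A|+k|B_i|$. It contains $k$ copies of each record of $B_i$, with tag $0$. A record in an active slice $U_u$ appears with tag $u$. Every other record of $A$ is replaced by a dummy with key $+\infty$ and tag $T+1$. Apply Theorem 4.2 with budget $\eta/k$.
> 4. For each active $u$, choose $r$ so that the estimated number of tag-$u$ entries among the $r$ smallest is closest to $s/4$. Let $v$ be the estimated number of tag-$0$ entries among them, and output $(a_u,\ v/k-w/10)$. For each retired $u$, output $(a_u,\infty)$.

**Finite domains.** If $N<\infty$, we also run the following variant with $s=\lceil w\ln N\rceil$, provided $|A|\ge s$. After step 1, release an interior key $y_u$ of each slice by (T3) with budget $\eta$. For each $B_i$, estimate all counts $\#\{z\in B_i:z<y_u\}$ by applying (T1), with budget $\eta$, to the cells cut out by these keys. Subtract $w/2$ from each estimate to obtain $c_u$.

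**Privacy properties.**

LEMMA 4.2. *Algorithm 2 and its variant are $O(\eta h^2)$-DP.*

PROOF. First change a record of some $B_i$. In step 2, this changes one query for each of at most $2R/s$ slices, each by at most $k/R$. The Laplace noise on these queries hides the change at cost

$$\frac{2R}{s}\cdot\frac{k}{R}\cdot\frac1{2\beta}=\frac1{w\beta}\le\eta .$$

Given the outcome of step 2, one dataset in step 3 changes in $k$ entries. This costs another $\eta$.

Next, treat the labels of $A$ as arbitrary inputs, and change the key or the label of one record of $A$. At most two slices are affected. Releasing $H$ costs $\eta$. Step 2 has at most $8k$ affected runs, whose queries have sensitivity $1/s$. Together they cost $16k/(s\beta)\le\eta$. Given the outcome of step 2, the record is a dummy under both inputs in all but at most $8k$ datasets, so step 3 costs $8\eta$. The total is $10\eta$.

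To change an actual record of $A$, first change its key in the computation that follows the slicing. Then move it in the order given to Slice. The first change costs $10\eta$, and the second costs $40\eta h^2$ by Theorem 4.1(b).

In the variant, a record of $B_i$ costs $\eta$, and a key or label in $A$ costs $3\eta$. The same argument applies. □

**Accuracy.** Fix a power of two $R\in[w,T]$, and let $A$ precede $B$. Collect the certificates for this pair from all values of $k$ and from the variant. For $a\le R$, let $\hat c(a)$ be the maximum of $0$ and all $c_u$ with $a_u<a$. For $a>R$, put $\hat c(a)=\infty$. Define

$$\sigma(b)=\lceil12w\min\{R/b,\ \ln N\}\rceil .$$

LEMMA 4.3. *W.h.p. the following hold for every $t$ with $A,B\in\mathcal B_t$.*

*(a) If $(A,a)$ has rank at most $R$ among the first $t$ records, then $\hat c(a)\le c(a)$.*

*(b) If $1\le b\le R$, $\sigma(b)<a\le|A|$ and $c(a-\sigma(b))\ge b+w$, then $\hat c(a)\ge b$.*

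PROOF. W.h.p. all slice sizes lie in $[s/2,2s]$, all subroutines meet their guarantees, and every noise variable in step 2 is less than $1/16$ in absolute value. Then $H(u)\le a_u\le H(u)+2s$.

The single-tag counts in step 4 have error at most $s/10$. The chosen initial segment therefore contains between $s/20$ and $9s/20$ records of $U_u$, which is some but not all of them. Its number of tag-$0$ entries thus lies between $k\,c(H(u-1)+1)$ and $k\,c(H(u))$. So every finite certificate satisfies

$$c(H(u-1)+1)-w\le c_u\le c(H(u)).\tag{2}$$

This also holds in the variant, because $y_u$ is interior to $U_u$.

(a) Here $a\le R$. A finite certificate with $a_u<a$ has $c_u\le c(a)$, by (2). Each stop in step 2 implies $q_u>1/4$, so more than $R/(4k)$ records of that block lie below $\max U_u$. The blocks $B_i$ are disjoint. A retired slice with $a_u<a$ would therefore put at least $R$ records below $(A,a)$, contrary to the hypothesis.

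(b) Assume $a\le R$, since otherwise $\hat c(a)=\infty$. If $\ln N\le R/b$, use the variant. Otherwise, use the least power of two $k\ge1$ with $R/k\le b+w$. It satisfies $k\le R/w$ and $k\le2R/b$. In both cases $6s\le\sigma(b)<|A|$, so this instance is run.

Put $a'=a-\sigma(b)$, and let $U_{u-1}$ contain $(A,a')$. Since $H(u-1)<a'+2s<a$, the next slice $U_u$ exists. It satisfies $H(u)<a'+4s$, so $a_u<a$. Also $u\le2H(u)/s\le2R/s$.

At least $b+w$ records of $B$ lie below all of $U_u$. In Algorithm 2 this gives $q_u(B)\ge1/2$, so the slice is active or retired. In the variant, every slice has a certificate. Hence either $c_u=\infty$, or $c_u\ge b$ by (2). □

### 4.4 The Continual Mechanism

Fix $t$ and an attribute. For $X\in\mathcal B_t$, let $\rho_X(r)$ be the number of records of $X$ among the $r$ smallest of the first $t$ records.

We estimate $\rho_X$ at scale $R$ as follows. When $A$ precedes $B$, *guess* that $(B,b)<(A,a)$ if $b\le\hat c(a)$, and guess the opposite otherwise. The *estimated rank* of $(X,x)$ is $x$ plus the number of records of other blocks guessed to be smaller. Let $\hat\rho_X(r)$ count the records of $X$ whose estimated rank is at most $r$. These definitions use only the certificates and the block sizes. Put

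$$e^R(r)=\sum_{X\in\mathcal B_t}|\hat\rho_X(r)-\rho_X(r)| .$$

LEMMA 4.4. *Let $w\le R\le t$, and suppose that the conclusions of Lemma 4.3 hold for all pairs in $\mathcal B_t$. Then*

$$\sum_{r\le R}e^R(r)=O(h^3wR),\qquad\max_{r\le R}e^R(r)=O\bigl(h^2\min\{\sqrt{Rw},\ w\ln N\}\bigr).$$

PROOF. *The sum.* Call a pair of records *bad* if it is guessed wrongly and its smaller member has rank at most $R$. The contribution of a record to the sum is at most the difference between its rank and its estimated rank, both truncated at $R+1$. This difference is at most the number of bad pairs containing the record. That is clear if its rank is at most $R$. Otherwise, its estimated rank is at least $R+1$ minus that number. So it suffices to show that each of the at most $h^2$ pairs of blocks has $O(hwR)$ bad pairs.

Let $A$ precede $B$. By Lemma 4.3(a), a bad pair must have $(B,b)<(A,a)$. Then $b\le R$, and $\hat c(a)<b$ forces $a\le R$. Put

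$$d(b)=\#\{a\le\min\{R,|A|\}:c(a)<b\}.$$

This function is nondecreasing and at most $R$. The true order gives $a>d(b)$, and Lemma 4.3(b) gives $a\le d(b+w)+\sigma(b)$. The number of bad pairs is therefore at most

$$\sum_{b\le R}\bigl(d(b+w)-d(b)+\sigma(b)\bigr)\le wR+R+12wR(1+\ln R).$$

*The maximum.* Fix $r\le R$ and write $\rho_X=\rho_X(r)$. Put $S=\lceil12\min\{\sqrt{Rw},w\ln N\}\rceil$, so that $S\ge w$. Call $(X,x)$ *low* if $x\le\rho_X-2S$, and *high* if $x>\rho_X+2S$.

We claim that every pair of a low and a high record from different blocks is guessed correctly. If the low record is in the earlier block, this is Lemma 4.3(a). Otherwise, let $(B,b)$ be low and $(A,a)$ be high, and put $b'=\rho_B-w$. Then $\max\{b,S\}\le b'\le R$, which implies $\sigma(b')\le S$. Hence $a-\sigma(b')>\rho_A$, and so $c(a-\sigma(b'))\ge\rho_B=b'+w$. Lemma 4.3(b) gives $\hat c(a)\ge b'\ge b$, which proves the claim.

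If $x>\rho_X+2hS$, the claim shows that the estimated rank of $(X,x)$ is at least $x+\sum_{Y\ne X}(\rho_Y-2S)>r$. If $x\le\rho_X-2hS$, it is at most $x+\sum_{Y\ne X}(\rho_Y+2S)\le r$. Thus $|\hat\rho_X(r)-\rho_X|\le2hS$ for each of at most $h$ blocks. □

> **Algorithm 3** Continual copula release
>
> **Input:** a stream $D$ and a budget $\epsilon$.
>
> **Output:** $\hat K_t$ at each time $t$.
>
> 1. When a block $X$ is complete, release $\hat K_X$ by Theorem 4.2 with budget $\epsilon/(2h)$.
> 2. For each attribute, in both increasing and decreasing order, run independent copies of Algorithm 2 and its variant on all admissible inputs.
> 3. At time $t$, compute $\hat\rho_{X,j}(r)$ for each attribute $j$. For $1\le r\le t/2$, use the scale $R=2^{\lceil\log_2r\rceil}$, or the estimate $0$ if $R<w$. For $t/2<r<t$, use $|X|$ minus the estimate for $t-r$ in the reversed order. For $r=t$, use $|X|$.
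> 4. Output $\hat K_t(r)=\sum_{X\in\mathcal B_t}\hat K_X(\hat\rho_{X,1}(r_1),\dots,\hat\rho_{X,m}(r_m))$, clipped to $[0,t]$.

THEOREM 4.3. *Fix $m$, and let $0<\epsilon\le1$. Algorithm 3 is $\epsilon$-DP. There is a number $E=\tilde O(1/\epsilon)$, with $E\ge1/\epsilon$, such that on every stream, w.h.p., for all $t$ and all $r\in[t]^m$,*

$$|\hat K_t(r)-K_t(r)|\le E+\sum_{j=1}^me_{t,j}(r_j).\tag{3}$$

*Here the functions $e_{t,j}\ge0$ satisfy, for every $R\ge1$ and every $x\in[t]$,*

$$\sum_{y:\langle y\rangle\le R}e_{t,j}(y)\le ER,\qquad e_{t,j}(x)\le\min\{\sqrt{E\langle x\rangle},\ E\ln N\}.\tag{4}$$

PROOF. A record lies in at most $h$ blocks, so step 1 costs $\epsilon/2$. Now fix the attribute, the direction, $R$ and $k$. A record belongs to the old block in at most $h^2$ copies of Algorithm 2, and to a later block in at most $h^2$ copies. It thus takes part in $O(mh^4)$ copies in all, including the variant. By Lemma 4.2, step 2 costs $O(mh^6\eta)\le\epsilon/2$. The remaining steps are post-processing.

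We have $K_t(r)=\sum_XK_X(\rho_{X,1}(r_1),\dots,\rho_{X,m}(r_m))$. Theorem 4.2 and the Lipschitz property of $K_X$ give (3) with $e_{t,j}=\sum_X|\hat\rho_{X,j}-\rho_{X,j}|$.

A rank $x<t$ is handled at a scale below $2\langle x\rangle$. Apply Lemma 4.4 at each scale, and sum its first bound over the dyadic scales. At scales below $w$, the error is $\langle x\rangle\le\min\{w,\sqrt{w\langle x\rangle}\}$. This proves (4) once $E\ge Ch^4w$. □

**Computation complexity.** For fixed $m$, the mechanism uses a number of comparisons, arithmetic operations and random draws that is polynomial in $T$. The finite-domain variant adds a factor polynomial in $\log N$.

**Rank correlations.** Bound (4) controls the tails at every scale, so it allows unbounded score functions. Let $R_{ij}$ be the rank of record $i$ in attribute $j$ at time $t$.

COROLLARY 4.1. *Let $m=2$. W.h.p., the output of Algorithm 3 determines the statistics*

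$$\sum_{i\le t}J_1\!\left(\frac{R_{i1}}{t+1}\right)J_2\!\left(\frac{R_{i2}}{t+1}\right)$$

*with error $\tilde O(1/\epsilon)$. This holds simultaneously for all $t$ and all differentiable scores with $|J_j(1/2)|\le2$ and $|J_j'(u)|\le2/\min\{u,1-u\}$.*

PROOF. Write $J_j(y/(t+1))=\sum_{x=y}^t\alpha_j(x)$. The hypotheses give $|\alpha_j(x)|\le2/\langle x\rangle$ for $x<t$, and $\sum_{x\le t}|\alpha_j(x)|=O(h)$. The statistic equals $\sum_r\alpha_1(r_1)\alpha_2(r_2)K_t(r)$, and we substitute $\hat K_t$ for $K_t$.

By (4), $e_{t,j}(t)=0$. Summing (4) over dyadic scales gives $\sum_{x<t}e_{t,j}(x)/\langle x\rangle=O(hE)$. By (3), the error is $O(h^2E)$. □

The score $\Phi^{-1}$ qualifies, because concavity gives $\varphi(\Phi^{-1}(u))\ge\sqrt{2/\pi}\min\{u,1-u\}$. Dividing by $\sum_x\Phi^{-1}(x/(t+1))^2$, which is $\Omega(t)$ for $t\ge2$, yields the normal-scores correlation. This estimator is efficient for the bivariate Gaussian copula [13], and we obtain it at all times with error $\tilde O(1/(\epsilon t))$. Up to logarithms, that is the noise DPCopula adds to Kendall's $\tau$ in a single release.

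## 5. LOWER BOUND

Following [4], we let the stream perform a binary search for a hidden value. More rounds expose a larger group of records, but each round then affects fewer ranks. This trade-off produces the exponent $1-1/p$.

THEOREM 5.1. *Let $m\ge2$, $0<\epsilon\le1$ and $\kappa=\min\{\sqrt{\epsilon T},\ln N\}\ge64$. For every $1\le p\le\infty$, every $\epsilon$-DP continual mechanism has $(p,T)$-error $\Omega(4^{-m}\kappa^{1-1/p}/\epsilon)$. For $m=2$, releasing only $K_t(\lfloor t/2\rfloor,\lfloor t/2\rfloor)$ requires expected error $\Omega(\kappa/\epsilon)$ at some time on some stream.*

PROOF. *Construction.* Put

$$k=\lfloor\kappa/2\rfloor,\qquad s=\lfloor k/(16\epsilon)\rfloor,\qquad L=\lfloor T/(8k)\rfloor,\qquad F=\lceil T/4\rceil .$$

Then $k\ge32$, $L\ge8s$, $L\ge T/(16k)$ and $s+2F+2kL\le T$.

Attributes $2,\dots,m$ are constant, so their ranks are the arrival times. Attribute 1 takes values in $\{0,\dots,2^{k+1}\}$, which fits in the domain. For $\omega\in\{0,1\}^k$, define the stream $D_\omega$ as follows.

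1. First come $s$ *hidden* records with value $1+\sum_{i\le k}\omega_i2^{k+1-i}$.
2. Next come $F$ records with value $0$ and $F$ records with value $2^{k+1}$.
3. In round $\ell=1,\dots,k$, there arrive $L$ *probes* with value $\sum_{i<\ell}\omega_i2^{k+1-i}+2^{k+1-\ell}$. Let $t_\ell$ be the arrival time of the last probe. Then $L$ more records arrive, with value $2^{k+1}$ if $\omega_\ell=1$ and value $0$ otherwise.
4. Fixed records fill the rest of the stream.

The probes of round $\ell$ lie below the hidden records and all later probes if $\omega_\ell=1$, and above them otherwise. On the real line, adding $i/(2T)$ to every attribute of record $i$ removes all ties and preserves the ranks.

*Separation.* At time $t_\ell$, exactly $a=F+(\ell-1)L$ records lie below both the hidden records and the current probes, and exactly $a$ lie above both. Given $\omega_1,\dots,\omega_{\ell-1}$, there are two candidates for $K_{t_\ell}$, one for each value of $\omega_\ell$.

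Take $a+s\le r_1\le a+L$, and $s\le r_j\le T/2$ for $j\ge2$. Only records from steps 1 and 2 can be counted at $r$. Those from step 2 have the same ranks in both cases. The hidden records are all counted if $\omega_\ell=0$, and none is counted if $\omega_\ell=1$. So the candidates differ by $s$ at each such $r$, and their distance is at least

$$\Delta=s\left(4^{-(m-1)}\frac{L}{2T}\right)^{1/p}=\Omega\bigl(4^{-m}k^{1-1/p}/\epsilon\bigr).$$

Call round $\ell$ a *success* if the output at time $t_\ell$ is at distance less than $\Delta/2$ from the candidate for $\omega_\ell$.

*Packing.* Let $\omega$ be uniform. Let $D^0_\omega$ be $D_\omega$ with the hidden values replaced by $0$, and keep the same definition of success. On $D^0_\omega$, the outputs up to time $t_\ell$ depend only on $\omega_1,\dots,\omega_{\ell-1}$ and the mechanism's randomness. Given these, at most one value of $\omega_\ell$ yields a success. The number of successes is therefore dominated by $\mathrm{Bin}(k,1/2)$, and it reaches $3k/4$ with probability at most $e^{-k/8}$.

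By group privacy, this probability on $D_\omega$ is at most $e^{\epsilon s-k/8}\le e^{-2}$. The expected number of failed rounds on $D_\omega$ is thus at least $k/8$. For some $\omega$ and $\ell$, round $\ell$ fails with probability at least $1/8$. The expected error at that time is at least $\Delta/16$.

Finally, the point $r_1=r_2=\lfloor t_\ell/2\rfloor=a+\lfloor(s+L)/2\rfloor$ lies in the region where the candidates differ. The same argument with $\Delta=s$ proves the second claim. □

For $N=\infty$, the second claim is tight up to a constant. The count has sensitivity $O(1)$ and changes by $O(1)$ per arrival. Recomputing it with Laplace noise every $\lceil\sqrt{T/\epsilon}\rceil$ steps gives expected error $O(\sqrt{T/\epsilon})$ at each time.

COROLLARY 5.1. *Fix $m\ge2$. Let $0<\epsilon\le1$, $1\le p\le\infty$ and $R\in[T]$, and suppose that $\kappa=\min\{\sqrt{\epsilon R},\ln N\}\ge64$. The optimal $(p,R)$-error of an $\epsilon$-DP continual mechanism is $\tilde\Theta(\kappa^{1-1/p}/\epsilon)$. Algorithm 3 attains this for all such $p$ and $R$.*

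PROOF. For the lower bound, apply Theorem 5.1 to the first $R$ arrivals.

For the upper bound, (4) shows that on $[\min\{R,t\}]$ the function $e_{t,j}$ has mean at most $E$. Its maximum there is at most $\min\{\sqrt{ER},E\ln N\}\le E\kappa$. Its $L^p$ norm is therefore at most $E\kappa^{1-1/p}$, and we apply (3). Because the output is clipped, a failure event of probability at most $1/T$ adds at most $1$ to the expectation. □

## 6. CONCLUSIONS

For a fixed number of attributes, the domain-free accuracy of DPCopula's Kendall step extends to the entire empirical copula at polylogarithmic cost. Under pure differential privacy on a growing dataset, it survives for the average range query on ranks and for the normal-scores correlation. On real-valued worst-case streams, it fails polynomially in every $L^p$ norm with $p>1$, and even for the single count below the medians. We have not determined the exact logarithmic factors, or the optimal dependence on $m$ when the number of attributes grows.

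## 7. REFERENCES

[1] H. J. Asghar, M. Ding, T. Rakotoarivelo, S. Mrabet, and M. A. Kaafar. Differentially private release of high-dimensional datasets using the Gaussian copula. arXiv:1902.01499, 2019.

[2] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

[3] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *FOCS*, 2015.

[4] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. In *SODA*, 2017.

[5] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 14(3), 2011.

[6] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. In *STOC*, 2023.

[7] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. In *COLT*, 2024.

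[8] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[9] C. Dwork, M. Naor, O. Reingold, and G. N. Rothblum. Pure differential privacy for rectangle queries via private partitions. In *ASIACRYPT*, 2015.

[10] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[11] J. Imola, F. Boninsegna, H. Keller, A. Aamand, A. Roy Chowdhury, and R. Pagh. Differentially private quantiles with smaller error. arXiv:2505.13662, 2025.

[12] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. In *ICML*, 2023.

[13] C. A. J. Klaassen and J. A. Wellner. Efficient estimation in the bivariate normal copula model: Normal margins are least favourable. *Bernoulli*, 3(1), 1997.

[14] H. Li, L. Xiong, and X. Jiang. Differentially private synthesization of multi-dimensional data using copula functions. In *EDBT*, 2014.

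[15] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[16] S. Wang, J. Feldman, and J. P. Reiter. Differentially private Bayesian inference for Gaussian copula correlations. arXiv:2601.03497, 2026.

[17] X. Xiao, G. Wang, and J. Gehrke. Differential privacy via wavelet transforms. In *ICDE*, 2010.
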